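\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\DR}{\widehat{\textup{ATE}}^{\textup{DR}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}

\title{Separating Interference from Correlation in Spatial Experiments:\\
A Proof by Expanding One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of
\citet{zhu2025}, which splits the mean squared error (MSE) of a doubly robust
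estimator under cluster randomization into four terms. We write each importance
weight as the weight that would be used without interference plus a correction.
The three design-dependent terms of the theorem are then exactly the three terms
of $(U+V)^2=U^2+2UV+V^2$. The argument (1) quotes no variance formula;
(2) computes no joint exposure probability; (3) shows that the remainder in the
theorem is nonnegative and gives the best constant in its upper bound.
\end{abstract}

\section{Introduction}

\textbf{Background}. A spatial experiment is often run by grouping regions into
clusters and tossing one coin per cluster. Two features of the data decide how
good a grouping is: (i) \textbf{interference}, by which a region responds to the
treatments of its neighbors; (ii) \textbf{correlation} between the noise in
different regions. Theorem 1 of \citet{zhu2025} quantifies both. It expresses the
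MSE of a doubly robust (DR) estimator of the average treatment effect (ATE) as the
sum of a term that ignores the design, a within-cluster correlation term, a
first-order boundary term and a second-order boundary remainder. Their causal
graph cut algorithm is derived from this formula.

\textbf{Contributions}. We prove that theorem from the definition of the
estimator, for every partition, every system of neighborhoods and every covariance
matrix. The entire proof is Appendix~\ref{app:main}.

\textbf{Methodologically}, we \emph{split the weights before squaring}, whereas the
existing proof squares first and then sorts the pairs of regions. This has three
benefits:
\begin{itemize}[leftmargin=*]
\item \textbf{No imported formula}: The only tools are conditional expectation and
the Cauchy--Schwarz inequality.
\item \textbf{No joint exposures}: We never need the probability that two
neighborhoods are both fully treated, or the number of clusters that they share.
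It is enough to ask whether one cluster meets one neighborhood.
\item \textbf{No regrouping}: Each term appears in its final form. Pairs of regions
are not divided into interior and boundary types, and there are no leftover sums
to collect.
\end{itemize}

\textbf{Theoretically}, the proof identifies the remainder as the mean of a square.
It follows that \emph{the three explicit terms always form a lower bound on the
MSE}, whatever the signs of the covariances. The proof also gives the smallest
valid constant in the $O(\cdot)$ of the original statement.

\subsection{Related works}\label{sec:related}

We discuss the existing proof first, and then the sources of the ideas used here.

\textbf{MSE under cluster randomization}. Variance formulas in terms of joint
exposure probabilities are given by \citet{aronow2017} and applied to graph
clusters by \citet{ugander2013}. The closest work is \citet{zhu2025}, whose
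Appendix B.1 contains the only earlier proof of the four-term decomposition that we
know of. It has three stages:
\begin{enumerate}[leftmargin=*]
\item It \textbf{quotes} Theorem 2 of \citet{yang2024}. In the notation of
Section~\ref{sec:prelim}, this gives the design-dependent part of the MSE as
\begin{equation}\label{eq:yang}
\frac1N\sum_{i,i'}2^{m_{ii'}+1}\,\I(m_{ii'}>0)\,\Sigma_{ii'},
\end{equation}
where $m_{ii'}$ counts the clusters that meet the neighborhoods of both $i$ and
$i'$.
\item It \textbf{divides} \eqref{eq:yang} into five sums, according to whether $i$
and $i'$ share a cluster and how many of them lie on a boundary.
\item It \textbf{adds and subtracts} terms to complete the correlation term and the
first-order term. Three further sums, called $J_1,J_2,J_3$ there, are left over and
form the remainder.
\end{enumerate}
Our proof has none of these stages. It shares with theirs the standard
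representation of the estimation noise as a weighted sum of residuals.

\textbf{Importance weights and projections}. The ingredients of our argument are
known, and come from three lines of work:
\begin{enumerate}[leftmargin=*]
\item Averaging against an \textbf{inverse probability weight} amounts to
conditioning on the exposure. This underlies the estimator of \citet{horvitz1952},
and \citet{harshaw2022} develop it by treating such weights as Riesz representors.
\item Subtracting a \textbf{projection} to leave an orthogonal remainder goes back
to \citet{hoeffding1948} and \citet{hajek1968}. For cluster designs,
\citet{eichhorn2024} expand the Horvitz--Thompson weight in orthogonal products of
cluster assignments. The quantity we subtract is the term of their expansion that
belongs to the region's own cluster. We do not need the expansion itself.
\item \citet{leung2022} separates, asymptotically, the dependence due to
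\textbf{shared clusters} from that due to interference. \citet{chen2026} contrast
the moderate weights of interior units with the exponentially large weights of
boundary units.
\end{enumerate}
What we add is the observation that removing this single term yields the
decomposition of \citet{zhu2025} exactly.

\section{Preliminaries}\label{sec:prelim}

This section sets out the model, the estimator and the designs. All three are those
of \citet{zhu2025}, whose notation we keep.

\textbf{Spatial A/B testing}. There are $R$ regions. One experiment produces
covariates $\bm O$, treatments $\bm A\in\{0,1\}^R$ and outcomes
\[
Y_i=g_i(\bm A,\bm O)+e_i,\qquad i=1,\dots,R.
\]
The residual vector $\bm e$ is independent of $(\bm O,\bm A)$, with mean zero and
covariance matrix $\bm\Sigma=(\Sigma_{ii'})$. The data are $N$ independent copies of
$(\bm O,\bm A,\bm Y)$. The target is
\[
\textup{ATE}=\E[\textup{CATE}(\bm O)],\qquad
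\textup{CATE}(\bm O)=\sum_{i=1}^R[g_i(\bm 1,\bm O)-g_i(\bm 0,\bm O)],
\]
where $\textup{CATE}(\bm O)$ has finite variance.

\textbf{Estimation}. Each region $i$ has a neighborhood
$\cN_i\subseteq\{1,\dots,R\}$ that contains $i$.
\begin{assumption}[Neighborhood interference]\label{ass:nbr}
For each $i$, the function $g_i(\bm a,\bm o)$ depends on $\bm a$ only through
$(a_\ell)_{\ell\in\cN_i}$.
\end{assumption}
Let $T_i(\bm a)=\I(A_\ell=a_\ell\text{ for all }\ell\in\cN_i)$. The DR estimator
$\DR$ of \citet{yang2024} is the average over the $N$ experiments of
\begin{equation}\label{eq:dr}
\sum_{i=1}^R[\nu_i(\bm 1)-\nu_i(\bm 0)],\qquad
\nu_i(\bm a)=g_i(\bm a,\bm O)+\frac{T_i(\bm a)}{\E[T_i(\bm a)]}\,
[Y_i-g_i(\bm a,\bm O)].
\end{equation}
As in the original theorem, the estimator is formed with the true functions $g_i$.

\textbf{Design}. The regions are partitioned into clusters $\cC_1,\dots,\cC_m$. One
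fair coin per cluster, tossed independently of the other coins, sets the treatment
of all its regions. Following \citet{yang2024}, the boundary of a cluster is
$\partial\cC_j=\{i\in\cC_j:\cN_i\not\subseteq\cC_j\}$. We write
\[
s_i=\#\{j:\cN_i\cap\cC_j\neq\emptyset\},\qquad s=\max_i s_i .
\]
Thus $s_i=1$ exactly when region $i$ lies on no boundary.

\section{Splitting the Weights}

Section~\ref{sec:square} introduces the split and states the theorem.
Section~\ref{sec:remainder} examines the remainder, and is not needed for the proof
of the theorem.

\subsection{The MSE decomposition: three terms of one square}\label{sec:square}

Define random vectors $\bm w,\bm u,\bm r\in\mathbb R^R$ by
\begin{equation}\label{eq:split}
w_i=\frac{T_i(\bm 1)}{\E[T_i(\bm 1)]}-\frac{T_i(\bm 0)}{\E[T_i(\bm 0)]},\qquad
u_i=4A_i-2,\qquad r_i=w_i-u_i .
\end{equation}
The estimator multiplies the residual $e_i$ by $w_i$. If $\cN_i$ were $\{i\}$, this
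weight would be $u_i=\pm2$, so $r_i$ is the correction that interference requires.
Put $U=\bm u^\top\bm e$ and $V=\bm r^\top\bm e$. Informally, they play the following
roles.

\begin{claim}
$U$ is the noise of an experiment \textbf{without interference}. Its variance
involves only covariances within clusters.
\end{claim}
\begin{claim}
$V$ is the noise \textbf{added by interference}. It involves only residuals on
cluster boundaries.
\end{claim}

The theorem makes both claims precise. Sums over $j\ne k$ run over ordered pairs.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:nbr} hold. For every partition $\cC_1,\dots,\cC_m$,
\[
\MSE(\DR)=
\underbrace{\frac1N\Var\{\textup{CATE}(\bm O)\}}_{\textup{DA}}
+\underbrace{\frac4N\sum_{j=1}^m\sum_{i,i'\in\cC_j}\Sigma_{ii'}}_{\textup{SC}}
+\underbrace{\frac8N\sum_{j\ne k}\sum_{i\in\cC_j}\sum_{i'\in\partial\cC_k}
\Sigma_{ii'}\,\I(\cN_{i'}\cap\cC_j\ne\emptyset)}_{I_1}
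+\,I_2,
\]
where $I_2=\E(V^2)/N$ satisfies
\begin{equation}\label{eq:bound}
0\le I_2\le\frac{2^{s+1}-4}{N}\sum_{j,k=1}^m\sum_{i\in\partial\cC_j}
\sum_{i'\in\partial\cC_k}|\Sigma_{ii'}| .
\end{equation}
\end{theorem}

This is Theorem 1 of \citet{zhu2025}, with their $O(\cdot)$ term replaced by the
explicit two-sided bound \eqref{eq:bound}. The terms arise as follows.
\begin{enumerate}[leftmargin=*]
\item The \textbf{design-agnostic term} DA comes from sampling the covariates. The
rest of the MSE is $\E[(U+V)^2]/N$.
\item The \textbf{spatial correlation term} is the first square,
$\textup{SC}=\E(U^2)/N$.
\item The \textbf{interference terms} are the cross product $I_1=2\E(UV)/N$ and the
second square $I_2=\E(V^2)/N$. They are of first and second order in a literal
sense, being linear and quadratic in the correction $\bm r$.
\end{enumerate}

\subsection{The remainder: its size and its form}\label{sec:remainder}

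\textbf{A worked example}. Place three regions on a line, so that $\cN_1=\{1,2\}$,
$\cN_2=\{1,2,3\}$ and $\cN_3=\{2,3\}$, and let each be its own cluster. With
$\xi_i=2A_i-1$ we have $u_i=2\xi_i$, $r_1=r_3=2\xi_2$ and
$r_2=2(\xi_1+\xi_3+\xi_1\xi_2\xi_3)$. The coefficients of $\Sigma_{ii'}/N$ in the
three design-dependent terms are
\[
\underbrace{\begin{pmatrix}4&0&0\\0&4&0\\0&0&4\end{pmatrix}}_{\E(\bm u\bm u^\top)}
+\underbrace{\begin{pmatrix}0&8&0\\8&0&8\\0&8&0\end{pmatrix}}_{\E(\bm u\bm r^\top+\bm r\bm u^\top)}
+\underbrace{\begin{pmatrix}4&0&4\\0&12&0\\4&0&4\end{pmatrix}}_{\E(\bm r\bm r^\top)}
=\begin{pmatrix}8&8&4\\8&16&8\\4&8&8\end{pmatrix},
\]
in agreement with \eqref{eq:yang}. For uncorrelated residuals of unit variance,
$I_1=0$ and $I_2=20/N$. So the remainder need not be small relative to $I_1$, a
possibility that \citet{zhu2025} raise in their closing discussion.

\textbf{The best constant}. We have $s\le\max_i|\cN_i|$. On a map with bounded
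neighborhoods, such as a square or hexagonal grid, the constant in \eqref{eq:bound}
is therefore bounded uniformly in $R$, $N$, $\bm\Sigma$ and the partition. The
original statement leaves its constant unspecified. The next result shows that the
dependence on $s$ cannot be avoided.

\begin{proposition}\label{prop:sharp}
For any neighborhoods and any partition with a nonempty boundary, there is a
covariance matrix for which the upper bound in \eqref{eq:bound} is positive and is
attained.
\end{proposition}

Hence, over any family of designs, the $O(\cdot)$ bound holds with one constant for
all $\bm\Sigma$ if and only if $s$ is bounded on that family. Nothing is lost by
stating the bound as \eqref{eq:bound}.

\textbf{Two clusters}. The surrogate objective of \citet{zhu2025} is developed first
for $m=2$. In that case the remainder has a simple closed form.

\begin{proposition}\label{prop:two}
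If $m=2$, then
$I_2=\frac4N\sum_{j=1}^2\sum_{i,i'\in\partial\cC_j}\Sigma_{ii'}$.
\end{proposition}

Only pairs on the same side of the border contribute. Figure 2(c) of
\citet{zhu2025} depicts $I_2$ by pairs on opposite sides, but their theorem is
unaffected, since its bound includes the terms with $j=k$.

\section*{Impact statement}
This work simplifies the proof of an existing result. It uses no data and proposes
no new experimental procedure.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
When $T_i(\bm a)=1$, Assumption~\ref{ass:nbr} gives $Y_i-g_i(\bm a,\bm O)=e_i$. So
the sum in \eqref{eq:dr} equals $\textup{CATE}(\bm O)+\bm w^\top\bm e$. The term
$\bm w^\top\bm e=U+V$ has mean zero given $(\bm O,\bm A)$. Hence the estimator is
unbiased, and
\[
N\,\MSE(\DR)=\Var\{\textup{CATE}(\bm O)\}+\E(U^2)+2\,\E(UV)+\E(V^2).
\]
Since $\bm e$ is independent of $\bm A$, we have
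$\E(UV)=\sum_{i,i'}\E(u_ir_{i'})\Sigma_{ii'}$, and likewise for the two squares.

For $i\in\cC_j$ and any $i'$,
\begin{align}
\E(u_iu_{i'})&=4\,\I(i'\in\cC_j),\label{eq:uu}\\
\E(u_iw_{i'})&=\E[u_i\mid T_{i'}(\bm 1)=1]-\E[u_i\mid T_{i'}(\bm 0)=1]
=4\,\I(\cN_{i'}\cap\cC_j\ne\emptyset).\label{eq:uw}
\end{align}
Indeed, the conditioning fixes the coins of the clusters that meet $\cN_{i'}$ and
leaves the other coins fair. The two conditional means are thus $2$ and $-2$ if
$\cC_j$ meets $\cN_{i'}$, and both are $0$ otherwise. Subtracting \eqref{eq:uu} from
\eqref{eq:uw}, and using $i'\in\cN_{i'}$,
\begin{equation}\label{eq:ur}
\E(u_ir_{i'})=4\,\I(i'\notin\cC_j,\ \cN_{i'}\cap\cC_j\ne\emptyset).
\end{equation}
Any $i'$ counted in \eqref{eq:ur} lies in $\partial\cC_k$ for exactly one $k\ne j$.
Summing \eqref{eq:uu} and \eqref{eq:ur} against $\Sigma_{ii'}$ therefore gives
$\E(U^2)=N\cdot\textup{SC}$ and $2\,\E(UV)=N I_1$.

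It remains to bound $NI_2=\E(V^2)\ge0$. The events $T_i(\bm 1)=1$ and $T_i(\bm 0)=1$
are disjoint and each has probability $2^{-s_i}$, so $\E(w_i^2)=2^{s_i+1}$. By
\eqref{eq:ur}, $\E(u_ir_i)=0$, and hence
\begin{equation}\label{eq:rr}
\E(r_i^2)=\E(w_i^2)-\E(u_i^2)=2^{s_i+1}-4 .
\end{equation}
This vanishes off the boundaries, where $s_i=1$. By the Cauchy--Schwarz inequality,
$|\E(r_ir_{i'})|$ is at most $2^{s+1}-4$, and is zero unless $i$ and $i'$ both lie on
boundaries. Summing against $|\Sigma_{ii'}|$ gives \eqref{eq:bound}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Choose $i$ with $s_i=s$. Since some boundary is nonempty, $s\ge2$ and $i$ lies on a
boundary. Let $\Sigma_{ii}=1$ and let every other entry of $\bm\Sigma$ be zero. By
\eqref{eq:rr}, $I_2=\E(r_i^2)/N=(2^{s+1}-4)/N>0$, which is the upper bound in
\eqref{eq:bound}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

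\begin{proof}
Let $\xi_j=1$ if $\cC_j$ is treated and $\xi_j=-1$ otherwise. The neighborhood of a
boundary region $i$ meets both clusters, so
\[
w_i=4\,\I(\xi_1=\xi_2=1)-4\,\I(\xi_1=\xi_2=-1)=2\xi_1+2\xi_2 .
\]
Thus $r_i=2\xi_2$ on $\partial\cC_1$ and $r_i=2\xi_1$ on $\partial\cC_2$. Elsewhere
$r_i=0$ by \eqref{eq:rr}. Hence
\[
V=2\xi_2\sum_{i\in\partial\cC_1}e_i+2\xi_1\sum_{i\in\partial\cC_2}e_i .
\]
The formula follows on taking the mean square, because $\E(\xi_1\xi_2)=0$ and the
coins are independent of $\bm e$.
\end{proof}

\section{Discussion and Future Works}

The proof does not depend on the coins being fair. For a treatment probability
$p\in(0,1)$, take $u_i=A_i/p-(1-A_i)/(1-p)$. The factor $4$ in
\eqref{eq:uu}--\eqref{eq:ur} becomes $p^{-1}+(1-p)^{-1}$. The right side of
\eqref{eq:rr} becomes $p^{-s_i}+(1-p)^{-s_i}-p^{-1}-(1-p)^{-1}$, which again vanishes
off the boundaries. Like the original result, Theorem~\ref{thm:main} concerns a fixed
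partition and the true regression functions. It does not account for estimating
$g_i$ or for updating the partition between experiments. We also leave open whether
the representation $I_2=\E(V^2)/N$ leads to an efficient design algorithm that
retains the remainder.

\end{document}
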